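\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\tleq}{\trianglelefteq}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Signs Suffice: A Short Proof of the\\ Separation Power of Sheaf Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cellular sheaf on a graph determines a diffusion process, and a well-chosen
sheaf makes the node classes linearly separable in the long run. Bodnar et al.\
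established this through three constructions: signed scalars for two classes,
$d$-dimensional diagonal maps for $d$ classes, and orthogonal maps built from
complex numbers and quaternions for $2d$ classes when $d\in\{2,4\}$. In this
paper, we obtain all three results from one argument of a few lines. It uses
only diagonal matrices with entries $\pm1$ and the fact that an invertible
matrix sends a basis to a basis, and it separates $2d$ classes in every
dimension. A variant shows that three-dimensional orthogonal maps separate any
number of classes. We also give a single short proof of the two Dirichlet
energy theorems of the same work.
\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) that average over neighbours often struggle when
adjacent nodes have different labels (\emph{heterophily}) and when many layers
are stacked (\emph{oversmoothing}). Bodnar, Di Giovanni, Chamberlain, Li\`o and
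Bronstein~\citep{nsd} studied both effects by replacing the graph Laplacian
with a sheaf Laplacian~\citep{spectral}. Their central result is that diffusion
with a suitable sheaf solves every node classification task on a connected
graph. Its precise form, which we call the \emph{separation theorem}, consists
of Propositions 10, 12 and 13 of~\citep{nsd}. The hardest of these is the last.
Its proof sends different classes in perpendicular or opposite directions,
whatever the initial features are, and this calls for anticommuting matrices.

\textbf{Contributions. } We observe that linear independence can replace
perpendicularity, and that diagonal sign matrices already provide it. In
Section~\ref{sec:diffusion}, this gives one proof of the entire separation
theorem, with the restriction $d\in\{2,4\}$ removed. In
Section~\ref{sec:conv}, we turn to the two energy bounds for sheaf convolutions
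\citep[Theorems 15 and 16]{nsd} and derive both from one chain of inequalities.
The gain there is more modest, since we reorganise an estimate of Cai and
Wang~\citep{cai}. Complete proofs are in the appendices. They assume nothing
beyond elementary linear algebra, including the diagonalisation of symmetric
matrices.

\section{Background}

\textbf{Cellular Sheaves. } Throughout, $G=(V,E)$ is a finite simple undirected
graph with $n$ nodes, none of them isolated. We write $v\tleq e$ when $v$ is an
endpoint of $e$.

\begin{definition}
A sheaf $\gF$ on $G$ with $d$-dimensional stalks places a copy of $\R^d$ on
every node and edge, and specifies a \emph{restriction map}
$\gF_{v\tleq e}\in\R^{d\times d}$ whenever $v\tleq e$.
\end{definition}

All our restriction maps are invertible, and $\gH^d$ denotes the class of such
sheaves. The subclasses $\gH^d_{\mathrm{diag}}$ and $\gH^d_{\mathrm{orth}}$
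have diagonal and orthogonal maps, respectively. In $\gH^d_{\mathrm{sym}}$, the
two maps on each edge are equal.

\begin{definition}
Orient the edges arbitrarily. For $x=(x_v)_{v\in V}\in\R^{nd}$ and $e=(v,u)$,
put $(\delta x)_e=\gF_{v\tleq e}x_v-\gF_{u\tleq e}x_u$. Let $D$ be block
diagonal with blocks $D_v=\sum_{e:\,v\tleq e}\gF_{v\tleq e}^\top\gF_{v\tleq e}$.
The \emph{normalised sheaf Laplacian} is
$\Delta_\gF=D^{-1/2}\delta^\top\delta D^{-1/2}$.
\end{definition}

\textbf{Dirichlet Energy. } Features with $f$ channels form a matrix
$X\in\R^{nd\times f}$ with one block $X_v\in\R^{d\times f}$ per node. Their
energy is $E_\gF(X):=\Tr(X^\top\Delta_\gF X)=\|\delta D^{-1/2}X\|^2$, where
$\|\cdot\|$ is the Frobenius norm. Counting each edge once, this reads
\begin{equation}\label{eq:energy}
E_\gF(X)=\sum_{e=(v,u)}
\big\|\gF_{v\tleq e}D_v^{-1/2}X_v-\gF_{u\tleq e}D_u^{-1/2}X_u\big\|^2 .
\end{equation}
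The vectors of zero energy form the \emph{harmonic space} $\ker\Delta_\gF$.

\section{The Expressive Power of Sheaf Diffusion}\label{sec:diffusion}

\paragraph{Preliminaries.} Sheaf diffusion is the equation
$\dot X(t)=-\Delta_\gF X(t)$, with solution $X(t)=e^{-t\Delta_\gF}X(0)$. The
matrix $\Delta_\gF$ is symmetric and positive semi-definite. Diagonalising it
shows that the limit $X(\infty)$ is the orthogonal projection of $X(0)$ onto
$\ker\Delta_\gF$, taken channel by channel.

\subsection{Harmonic Space of Flat Bundles}

If the restriction maps depend only on the node, up to an edge weight, then the
limit can be read off Equation~\ref{eq:energy}. The following description is
well known~\citep{nsd,bunn}; we prove it in Appendix~\ref{app:harmonic}.

\begin{restatable}{lemma}{LimitLemma}\label{lem:limit}
Let $G$ be connected and let $\gF_{v\tleq e}=\alpha_eQ_v^\top$, with
$\alpha_e>0$ and $Q_v\in O(d)$. Put $w_v=\sum_{e:\,v\tleq e}\alpha_e^2$. Then
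each channel converges to
\[
x_v(\infty)=\sqrt{w_v}\,Q_vz\qquad(v\in V),
\]
where $x(0)\mapsto z$ is a linear map from $\R^{nd}$ onto $\R^d$.
\end{restatable}

Thus the sheaf fixes the matrices $Q_v$, and the initial condition contributes
a single vector $z$ shared by all the nodes.

\subsection{The Linear Separation Power of Sign Matrices}

Let $c:V\to\{1,\dots,C\}$ divide the nodes into $C$ non-empty classes. As
in~\citep{nsd}, each class has to be cut off from the union of the others.

\begin{definition}\label{def:sep}
A sheaf \emph{separates the classes} from the initial condition $X(0)$ if, for
each class $k$, some affine function of $X_v(\infty)$ is positive when $c(v)=k$
and negative when $c(v)\ne k$. A class of sheaves has \emph{linear separation
power} over a family of labelled graphs if, on each of them, one of its sheaves
does this for almost every $X(0)$.
\end{definition}

Our exceptional sets will be finite unions of proper linear subspaces, so they
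are both null and nowhere dense.

\paragraph{Diagonal and orthogonal.} Let
$\gH^d_{\mathrm{sign}}:=\gH^d_{\mathrm{diag}}\cap\gH^d_{\mathrm{orth}}$, the
sheaves whose maps are diagonal with entries $\pm1$. This small class carries
the whole separation theorem.

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
Let $d\ge1$ and let $G$ be a connected graph with $C\le2d$ classes. Some sheaf
in $\gH^d_{\mathrm{sign}}$ separates the classes from every initial condition
outside a union of $d$ hyperplanes. The same conclusion holds after multiplying
the two maps on each edge $e$ by an arbitrary $\alpha_e>0$.
\end{restatable}

The proof (Appendix~\ref{app:diffusion}) gives each class a sign vector $s$ and
rests on the identity
\begin{equation}\label{eq:swap}
\diag(s)\,z=\diag(z)\,s .
\end{equation}
On the left, a different matrix for each class acts on the unknown vector $z$.
On the right, one unknown matrix acts on vectors of our choosing. Whenever this
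matrix is invertible it is just a change of coordinates, which has no effect on
linear separability.

The three statements of~\citep{nsd} are special cases:
\begin{itemize}
\item \emph{Proposition 10} (two classes $A,B$, with scalar maps $-\alpha_e$ on
$A$ and $\alpha_e$ on $B$). This is exactly our sheaf for $d=1$.
\item \emph{Proposition 12} ($\gH^d_{\mathrm{diag}}$ has linear separation power
for $3\le C\le d$). Our maps are diagonal, and $d\ge C/2$ is enough.
\item \emph{Proposition 13} ($\gH^d_{\mathrm{orth}}$ has linear separation power
for $C\le2d$ and $d\in\{2,4\}$). Our maps are orthogonal, and every $d$ is
allowed.
\end{itemize}

\paragraph{One trivial coordinate.} The factors $\sqrt{w_v}$ spread each class
along a ray. If one coordinate of the stalk is reserved for recording these
factors, a linear classifier can compensate for them. This yields the following
supplement, which is not needed for Theorem~\ref{thm:main}.

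\begin{restatable}{proposition}{ManyClasses}\label{prop:many}
Over connected graphs with $C\ge2$ classes, $\gH^d_{\mathrm{sign}}$ has linear
separation power if $C\le2^{d-1}$, and $\gH^d_{\mathrm{orth}}$ has linear
separation power for every $C$ if $d\ge3$.
\end{restatable}

\paragraph{Scalar stalks.} The rest of the hierarchy in~\citep{nsd}
(Propositions 8, 9 and 11) concerns $d=1$. Those arguments are already short,
and we include condensed versions only to make the account complete.

\begin{restatable}{proposition}{ScalarStalks}\label{prop:scalar}
Let $G$ be connected.
\begin{enumerate}
\item[(i)] If there are two classes $A,B$ and every node of $A$ has a neighbour
in $A$, some sheaf in $\gH^1_{\mathrm{sym}}$ separates them from almost every
initial condition.
\item[(ii)] If the classes are the two sides of a bipartition and have equal
size, no sheaf in $\gH^1_{\mathrm{sym}}$ separates them from any initial
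condition.
\item[(iii)] If $C\ge3$, no sheaf in $\gH^1$ separates the classes from any
initial condition.
\end{enumerate}
\end{restatable}

\begin{tcolorbox}
\textbf{Summary:} Up to positive factors and one common linear map, diffusion
with sign matrices sends each node to the sign vector of its class. A basis of
sign vectors and its negatives therefore separate $2d$ classes.
\end{tcolorbox}

\section{The Energy of Sheaf Convolutions}\label{sec:conv}

A sheaf convolutional layer~\citep{snn} with weights $W_1\in\R^{d\times d}$ and
$W_2\in\R^{f\times f'}$ maps $X$ to
\begin{equation}\label{eq:layer}
Y=\sigma\big((I-\Delta_\gF)(I_n\otimes W_1)XW_2\big).
\end{equation}
Here $\sigma$ is a (Leaky)ReLU: it applies $r\mapsto\max(r,\eta r)$ to each
entry, for a fixed $0\le\eta\le1$. Let $\|\cdot\|_2$ be the operator norm, and
let $\lambda_*$ be the maximum of $(1-\lambda)^2$ over the non-zero eigenvalues
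$\lambda$ of $\Delta_\gF$, as in \citep[Appendix C]{nsd}. Consider the class
\[
\gH^d_+:=\{\gF:\ \gF_{v\tleq e}=a_{ve}O_e\ \text{ with }a_{ve}>0,\ O_e\in O(d)\}.
\]

\begin{restatable}{theorem}{EnergyTheorem}\label{thm:energy}
Every $\gF\in\gH^d_+$ satisfies
$E_\gF(Y)\le\lambda_*\|W_1\|_2^2\,\|W_2^\top\|_2^2\,E_\gF(X)$.
\end{restatable}

For $d=1$, the class consists of the sheaves with
$\gF_{v\tleq e}\gF_{u\tleq e}>0$ on every edge, which gives Theorem 15
of~\citep{nsd}. Setting all $a_{ve}=1$ yields
$\gH^d_{\mathrm{orth}}\cap\gH^d_{\mathrm{sym}}$, which gives their Theorem 16.

\begin{tcolorbox}
\textbf{Summary:} For these sheaves, a layer is a diffusion step followed by one
positively homogeneous Lipschitz map applied at each node. Both weight matrices
and the activation can then be handled at once.
\end{tcolorbox}

\section{Related Work, Discussion, and Conclusion}

\paragraph{Linear Separation.} The closest work is~\citep{nsd}, whose proof of
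the orthogonal case is the only earlier one known to us. It constructs an
orthogonal harmonic basis by parallel transport, expands the inner products of
the limiting features, cancels the cross terms with an identity for plane
rotations, and then passes to quaternion matrices for $d=4$. The diagonal case
has its own argument, with one coordinate per class. We share the first step,
the identification of the harmonic space, although we need neither transport
nor an orthogonal basis for it. Equation~\ref{eq:swap} replaces all the
remaining steps. The later account of Hume and Li\`o
\citep[Theorems 6.3 and 6.5]{hume} retains one diagonal coordinate per class
and the special orthogonal dimensions.

The special dimensions come from insisting on right angles. Asking that
$Q_kz\perp Q_lz$ for all $z$ amounts to $Q_k^\top Q_l+Q_l^\top Q_k=0$. By a
theorem of Hurwitz~\citep{hurwitz}, $O(d)$ contains $d$ matrices pairwise
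related in this way only for $d\in\{1,2,4,8\}$. Linear independence for almost
all $z$ meets no such obstruction.

\paragraph{Sign Codes and Flat Bundles.} Representing classes by binary words is
a classical idea~\citep{ecoc}, and so is the use of node-wise sign changes to
turn signed diffusion into ordinary diffusion~\citep{altafini}. Bamberger et
al.~\citep{bunn} make the corresponding reduction for node-wise orthogonal maps.
Bourgerie et al.\ \citep[Proposition 3.1]{deq} already assign sign vectors to
classes in a sheaf model, and recover up to $\binom{d}{\lfloor d/2\rfloor}$
labels by a linear readout. Their result concerns the unique equilibrium of a
shifted $\tanh$ iteration, which does not depend on the initial features, so the
unknown vector $z$ does not arise there.

\paragraph{Arbitrarily Many Classes.} Placing the classes around a circle works
for regular graphs \citep[Appendix B]{nsd}. Proposition~\ref{prop:many} combines
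that idea with the usual device of homogeneous coordinates. L\'opez Amado et
al.~\citep{cwcn} give any number of classes distinct phases in the limit of a
complex random walk. Their Laplacian is normalised differently. With the factors
$\sqrt{w_v}$ present, distinct phases alone do not give
Definition~\ref{def:sep}, as the points $(1,1)$, $(1,0)$, $(1,-1)$ show.

\paragraph{Oversmoothing.} Exponential decay for non-linear graph convolutions
is due to Oono and Suzuki~\citep{oono}. The edge-wise use of homogeneity and the
spectral step in Theorem~\ref{thm:energy} come from Cai and Wang~\citep{cai},
with the constant as corrected in~\citep{nsd}. Lipschitz constants of layers are
also related to the energy in~\citep{arroyo}. Our part is to put both families
of sheaves into one class and to move $W_1$ past the Laplacian, so that one
computation replaces the five lemmas of \citep[Appendix C]{nsd}.

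\paragraph{Limitations.} As in~\citep{nsd}, the separating sheaf is built from
the labels, so the results describe what diffusion can represent and say nothing
about training. We do not claim that our bounds on the number of classes are
optimal. We also do not revisit the spectral gap estimates, the example of
increasing energy, or the sheaf learning result of~\citep{nsd}, none of which is
needed here.

\paragraph{Conclusion.} The separation power of sheaf diffusion follows from a
change of coordinates. The restriction maps can be diagonal and orthogonal at
the same time, and the argument is the same in every dimension.

\appendix

\section{Harmonic Space Proof}\label{app:harmonic}

\LimitLemma*
\begin{proof}
We have $D_v=w_vI$. By Equation~\ref{eq:energy}, $x$ is harmonic exactly when
$Q_v^\top x_v/\sqrt{w_v}$ agrees at the two ends of every edge. As $G$ is
connected, this says that it has a common value $z\in\R^d$. So
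$z\mapsto(\sqrt{w_v}\,Q_vz)_v$ is an isomorphism from $\R^d$ to
$\ker\Delta_\gF$, and $x(0)\mapsto x(\infty)$ is the orthogonal projection onto
that space.
\end{proof}

\section{Proofs for the Separation Power}\label{app:diffusion}

\MainTheorem*
\begin{proof}
Idea: in suitable coordinates, each class ends up on its own half-axis.

Let $b_j\in\R^d$ have its first $j$ entries equal to $+1$ and the others equal
to $-1$. Then $b_1,\dots,b_d$ is a basis, because $(b_1+b_d)/2$ and
$(b_j-b_{j-1})/2$, for $2\le j\le d$, are the standard basis vectors. Give the
classes distinct vectors $s_1,\dots,s_C\in\{\pm b_1,\dots,\pm b_d\}$ and set
\[
\gF_{v\tleq e}=\alpha_e\diag(s_{c(v)}),
\]
with all $\alpha_e=1$ for the first assertion. Our classifiers will read only
the first channel. By Lemma~\ref{lem:limit}, it converges to
\[
x_v(\infty)=\sqrt{w_v}\,\diag(s_{c(v)})\,z=\sqrt{w_v}\,\diag(z)\,s_{c(v)} .
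\]
Each $z_i$ is a non-zero linear function of the initial condition. Outside the
$d$ hyperplanes $\{z_i=0\}$, the matrix $\diag(z)$ is invertible, so
$\diag(z)b_1,\dots,\diag(z)b_d$ is a basis. Let $\ell_1,\dots,\ell_d$ be the
coordinate functions in this basis.

Fix a class $k$ and write $s_k=\varepsilon b_j$ with $\varepsilon=\pm1$. Then
$\varepsilon\ell_j(x_v(\infty))$ equals $\sqrt{w_v}$ on class $k$, and equals
$0$ or $-\sqrt{w_v}$ at every other node. Hence
$\varepsilon\ell_j-\frac12\min_u\sqrt{w_u}$ is positive on class $k$ and
negative elsewhere.
\end{proof}

This completes the proof of the separation theorem. We now treat the two
supplementary statements.

\ManyClasses*
\begin{proof}
Choose distinct $R_1,\dots,R_C\in O(d-1)$. This is possible for every $C$ if
$d\ge3$, and possible with diagonal sign matrices if $C\le2^{d-1}$. Apply
Lemma~\ref{lem:limit} to the first channel, with $\alpha_e=1$ and
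$Q_v=1\oplus R_{c(v)}$. Writing $z=(\tau,p)\in\R\times\R^{d-1}$, we get
$x_v(\infty)=\sqrt{w_v}\,(\tau,R_{c(v)}p)$.

Outside finitely many proper subspaces of initial conditions, $\tau\ne0$ and the
vectors $R_kp$ are distinct. They all have length $\|p\|$, so there is a number
$\beta$ with $\langle R_kp,R_lp\rangle<\beta<\|p\|^2$ for all $k\ne l$. The
linear function $(r,y)\mapsto\langle R_kp,y\rangle-\beta r/\tau$ takes the value
\[
\sqrt{w_v}\,\big(\langle R_kp,R_{c(v)}p\rangle-\beta\big)
\]
at $x_v(\infty)$. This is positive if $c(v)=k$ and negative otherwise.
\end{proof}

\ScalarStalks*
\begin{proof}
We follow~\citep{nsd}. By Equation~\ref{eq:energy} and connectedness, a harmonic
vector of a sheaf in $\gH^1$ is determined by its value at one node. Hence
$X_v(\infty)=h_vy^\top$ for some $h\in\R^n$ and $y\in\R^f$, and every affine
function of $X_v(\infty)$ is an affine function of the number $h_v$. Among three
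nodes from different classes, one has its value of $h$ weakly between the other
two. Its class cannot be separated, which proves (iii).

For a symmetric sheaf, negating both maps on an edge does not change
$\Delta_\gF$. So Lemma~\ref{lem:limit} applies with $Q_v=1$, and we may take
$h_v=\sqrt{w_v}$. Two classes are then separated exactly when $y\ne0$ and all
the $w_v$ of one class exceed all those of the other. In (ii) this is
impossible, since the classes have equal size and their $w_v$ have the same sum
$\sum_e\alpha_e^2$. For (i), take $\alpha_e^2=n$ on the edges inside $A$ and
$\alpha_e=1$ elsewhere. Then $w_v\ge n$ on $A$ and $w_v\le n-1$ on $B$, while
$y\neq0$ outside a proper subspace of initial conditions.
\end{proof}

\section{Energy Flow Proof}\label{app:energy}

\EnergyTheorem*
\begin{proof}
Each $D_v$ is a positive multiple of $I_d$, so
$\gF_{v\tleq e}D_v^{-1/2}=m_{ve}O_e$ with $m_{ve}>0$. The factor $O_e$ drops out
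of Equation~\ref{eq:energy}, and every block of $\Delta_\gF$ is a multiple of
$I_d$. In particular, $\Delta_\gF$ commutes with $I_n\otimes W_1$, and
Equation~\ref{eq:layer} becomes
\[
Y_v=\phi(U_v),\qquad U:=(I-\Delta_\gF)X,\qquad\phi(M):=\sigma(W_1MW_2).
\]
The map $\phi$ commutes with multiplication by positive scalars. It is
$K$-Lipschitz in the Frobenius norm for $K=\|W_1\|_2\|W_2^\top\|_2$, since
$\sigma$ is $1$-Lipschitz. Therefore
\begin{align*}
E_\gF(Y)&=\sum_{e=(v,u)}\|\phi(m_{ve}U_v)-\phi(m_{ue}U_u)\|^2
\le K^2\sum_{e=(v,u)}\|m_{ve}U_v-m_{ue}U_u\|^2\\
&=K^2\Tr\big(X^\top\Delta_\gF(I-\Delta_\gF)^2X\big)\le K^2\lambda_*E_\gF(X).
\end{align*}
The last step holds because $\lambda(1-\lambda)^2\le\lambda_*\lambda$ for every
eigenvalue $\lambda$ of $\Delta_\gF$, including $0$.
\end{proof}

\paragraph{The constant $\lambda_*$.} The main text of~\citep{nsd} writes
$\lambda_*=\max_{i>0}(\lambda_i-1)^2$, where $\lambda_0$ is the smallest
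eigenvalue, whereas its proof uses all the non-zero eigenvalues, as we do. If
$\lambda_0=0$, our constant is no larger than the one in that formula. If
$\lambda_0>0$, this eigenvalue cannot be left out. For example, orient a
triangle cyclically and give each edge the maps $1$ at its tail and $2$ at its
head. The eigenvalues are $1/5,7/5,7/5$. For $X=(1,1,1)^\top$ and $W_1=W_2=1$,
the layer multiplies the energy by $16/25$, which exceeds $(7/5-1)^2=4/25$.

\end{document}
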